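# Learning Sparse Mixed-Effects Structural Equation Models in Polynomial Time from Logarithmically Many Subjects When Every Edge Has a Non-Negligible Random Effect

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a mixed-effects structural equation model (mSEM), subjects share a directed acyclic graph (DAG) but have their own edge strengths. Existing estimators of the graph rely on combinatorial or nonconvex search. We give a polynomial-time algorithm that provably recovers it from one observation per subject. We assume independent Gaussian random effects and errors, bounded covariates, no hidden confounders, and two scale-free conditions. First, each fixed effect is at most $\kappa$ times the standard deviation of its random effect. Second, the random effect of each edge supplies, on average, at least a fraction $\tau$ of the conditional variance of the child. Given $\kappa$ and $\tau$, the algorithm finds the causal layers of a graph with $p$ nodes and $q$ covariates from $\mathrm{poly}(\kappa,1/\tau)\log(p(q+1))$ subjects, whatever the out-degrees. If the out-degrees are at most a given $D$, a further factor $D^2\,\mathrm{polylog}(D)$ suffices to find every edge. Nothing further is assumed about faithfulness, error variances, eigenvalues, moments or depth. We also show that of order $\max(\kappa^2,\tau^{-2})\log p$ subjects are necessary. The dependence on $p$ is therefore optimal, although the polynomial in our upper bound has a large degree.

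**Keywords:** Graphical models, Causal structure discovery, Heterogeneity, Random coefficients, Sample complexity

## 1 INTRODUCTION

A directed acyclic graph (DAG) records which of the variables $M_1,\dots,M_p$ act directly on which others [1]. The simplest model on such a graph is the linear structural equation model (SEM)

$$M_j=\sum_{k\in\mathrm{pa}(j)}\theta_{jk}M_k+\varepsilon_j,\qquad j=1,\dots,p, \tag{1}$$

where $\mathrm{pa}(j)$ is the set of parents of node $j$ and the errors are independent. In genomics and neuroimaging, one hopes to learn the graph quickly and from far fewer subjects than nodes.

Structure learning is NP-hard in general, even with unlimited data [2]. Independence-based methods are consistent in high dimensions under strong faithfulness [3]. That condition is restrictive [4], and the search over conditioning sets can take time exponential in the degree. Order-based methods remove sources or sinks recursively, using either restrictions on the error variances [5, 6] or non-Gaussian errors [7, 8, 9]. Their guarantees typically involve bounds on moments and on the covariance matrix, which can deteriorate with the depth of the graph; see [10] for a recent discussion.

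Model (1) gives every subject the same effects. Li et al. [11] replaced $\theta_{jk}$ by a covariate-dependent fixed effect plus a subject-specific random effect, obtaining the mixed-effects SEM (mSEM). They proved identifiability under a condition on the fixed effects and proposed a fast thresholding heuristic for the penalized likelihood. It performed well in simulations, but was not proved to find the true graph. Thompson et al. [12] recently treated clustered data and proved asymptotic structure recovery for an estimator defined by a nonconvex program. The mSEM is also a heteroscedastic model with mean-independent errors, and identifiability results exist for such models [13, 14, 15]. Xia et al. [16] give high-dimensional guarantees for heteroscedastic DAGs under restricted eigenvalue and Cramér conditions. We know of no finite-sample guarantee for a polynomial-time estimator of the mSEM graph.

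Our goal is to supply that guarantee under conditions on individual edges alone. There are three obstacles. Random effects multiply along paths, so the kurtosis of a node can be exponential in its depth. The candidate parents can form an ill-conditioned design, for which efficient sparse regression is not known in general [17]. Finally, a node with an undiscovered parent must be recognized without searching over parent sets.

We address these in turn, for models in which every edge has a non-negligible random effect. A greedy covering step finds a subject-specific scale, on which each structural equation becomes a bounded regression with small $\ell_1$-norm. A family of pairwise moment equalities and inequalities then certifies that no parent is missing. Lastly, a Fisher information bound for rescaling one node converts prediction error into edge recovery, with no eigenvalue condition.

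Several ingredients have precedents. Recursive detection of sources by pairwise statistics comes from DirectLiNGAM [7, 8]. Greedy covering for sparse learning is due to Haussler [18], and data-dependent rescaling before the Lasso appears in [19]. Passing from prediction error to coefficients, using the unpredictability of one node given the others, is a standard idea for Markov random fields [20].

## 2 METHODOLOGY

We suppress the subject index. Let $X=(X_0,\dots,X_q)\in[-1,1]^{q+1}$ be exogenous covariates with $X_0=1$ and an otherwise arbitrary distribution. Put $M_0=1$ and $\mathrm{pa}_0(j)=\mathrm{pa}(j)\cup\{0\}$. The mSEM on a DAG is

$$M_j=\sum_{k\in\mathrm{pa}_0(j)}(\beta_{jk}^TX+\gamma_{jk})M_k,\qquad \gamma_{jk}\sim N(0,\sigma_{jk}^2),\quad \sigma_{jk}>0, \tag{2}$$

where $X$ and all the $\gamma_{jk}$ are mutually independent. The error term is $\gamma_{j0}$, and the centered model of [11] has $\beta_{j0}=0$. Only $(X,M)$ is observed. Given $X$ and its predecessors in a causal order, $M_j$ is normal with mean and variance

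$$\mu_j=\sum_{k\in\mathrm{pa}_0(j)}(\beta_{jk}^TX)M_k,\qquad v_j=\sum_{k\in\mathrm{pa}_0(j)}\sigma_{jk}^2M_k^2 .$$

Define the *share* of the edge $k\to j$ as $\tau_{jk}=E[\sigma_{jk}^2M_k^2/v_j]$. For some $\kappa\ge1$ and $\tau\in(0,1]$, we assume:

- **(C1)** $\|\beta_{jk}\|_1\le\kappa\sigma_{jk}$ for all $j$ and all $k\in\mathrm{pa}_0(j)$.
- **(C2)** $\tau_{jk}\ge\tau$ for every edge $k\to j$.

Neither condition depends on the units of the nodes, and the share of the error term is unrestricted. Since the shares at a node sum to at most one, (C2) bounds the in-degrees by $1/\tau$.

A set $S$ of nodes is *ancestral* if it contains the parents of its members. A node $j\notin S$ is *ready* for $S$ if $\mathrm{pa}(j)\subseteq S$. Starting from $S^{(0)}=\emptyset$, let $S^{(t+1)}$ consist of $S^{(t)}$ and all nodes ready for it. The nonempty sets $S^{(t+1)}\setminus S^{(t)}$ are the *causal layers*. Listing them in turn gives a causal order.

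The method takes an integer $D\ge1$ and an integer

$$\Lambda\ge\max\{\Lambda_0,\ \kappa,\ 2/\tau,\ 2\log D\}, \tag{3}$$

where $\Lambda_0$ is an absolute constant. Set

$$\epsilon=\Lambda^{-170}/D,\qquad \eta=\Lambda^{-81}.$$

The $n$ subjects are split into six batches of size $\lfloor n/6\rfloor$, and $\widehat E$ denotes the average over the batch in use.

### 2.1 Initial Rescaling and Sparse Fit

Fix a set $S$ and a node $j\notin S$, and put $S_0=S\cup\{0\}$. Steps (a) to (e) use batches 1 to 5 respectively. Quantiles are lower empirical quantiles. A ratio with zero denominator is read as $\infty$, and $j$ is rejected if a quantile is $0$ or $\infty$.

**(a)** For $l\in S_0$, let $c_l$ be the $2\Lambda^{-4}$-quantile of $|M_j|/|M_l|$.

**(b)** Say that $l$ *covers* a subject if $|M_j|\le2\Lambda^6c_l|M_l|$. Start from $T=\{0\}$. Then, $\Lambda^2$ times, add an index of $S_0$ that covers the most subjects not yet covered by $T$. Put
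$$W=2\Lambda^6\max_{l\in T}c_l|M_l|.$$
Reject $j$ if $\widehat E\,1\{|M_j|>W\}>3\epsilon$.

**(c)** For every $l\in\{0,\dots,p\}\setminus\{j\}$, let $g_l$ be the $10\epsilon$-quantile of $W/|M_l|$, and let $g_j=1$. Put $Y_l=g_lM_l/W$, and let $\bar Y_l$ be $Y_l$ clipped to $[-2,2]$.

**(d)** Find $\hat b$ that minimizes, to within $\epsilon$,
$$\widehat E\Big(\bar Y_j-\sum_{l\in S_0}(b_l^TX)\bar Y_l\Big)^2\quad\text{subject to}\quad\sum_l\|b_l\|_1\le2\Lambda^2 .$$
Let $\hat m$ be the fitted function clipped to $[-1,1]$, and put $\bar R=\bar Y_j-\hat m$.

**(e)** Find $\hat s$ that minimizes, to within $\epsilon$,
$$\widehat E\Big(\bar R^2-\sum_{l\in S_0}s_l\bar Y_l^2\Big)^2\quad\text{subject to}\quad s_l\ge0,\quad\sum_ls_l\le4\Lambda .$$
Let $\tilde u$ be the fitted function, and put $\hat u=\min(\tilde u,4)$.

Steps (d) and (e) are constrained versions of the two moment regressions in [11], applied to the rescaled variables.

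### 2.2 Algorithm for Estimating the DAG

Put $H_2(y)=y^2-\hat u$ and $H_3(y)=y^3-3\hat uy$. A node that has not been rejected is *accepted* if the following hold on batch 6, for all $l\in\{0,\dots,p\}$ and $a\in\{0,\dots,q\}$:

$$\big|\widehat E[X_a\bar Y_lH_3(\bar R)]\big|\le\eta, \tag{T1}$$

$$\widehat E[\bar Y_l^2H_2(\bar R)]\ge2\big(\widehat E[X_a\bar Y_l\bar R]\big)^2-\eta, \tag{T2}$$

$$\big|\widehat E[\hat m\bar R]\big|\le\eta,\qquad\big|\widehat E[\hat uH_2(\bar R)]\big|\le\eta. \tag{T3}$$

The index $l$ ranges over all nodes, including those outside $S$.

> **Algorithm 1.** Start with $S=\emptyset$.
>
> 1. *Fitting and testing.* For each $j\notin S$, run steps (a) to (e) and check (T1) to (T3).
> 2. *Edge selection.* For each accepted $j$ and each $l\in S$, output $l\to j$ if $\hat s_l\,\widehat E\bar Y_l^2\ge\Lambda^{-18}$ on batch 6. For such an edge, put $\hat\sigma_{jl}^2=\hat s_lg_l^2$.
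> 3. *Layer building.* Output the accepted nodes as the next layer and add them to $S$. Return to step 1, unless $S$ contains all nodes or no node was accepted.

### 2.3 Rationale of the Algorithm and Theoretical Results

To explain the tests informally, ignore clipping and sampling error. If $j$ is ready, its residual is a multiple of a standard normal variable $Z$. Every other node is affine in $Z$, with an intercept and slope independent of $Z$. Then (T1) holds because affine functions are orthogonal to the third Hermite polynomial. Inequality (T2) holds because the mean square of the slope is at least its squared mean.

Conversely, suppose the tests hold. Applying (T1) to $j$ and its unknown parents shows that the true residual is orthogonal to $H_3$. Gaussian integration by parts turns this into
$$\sum_{k\in\mathrm{pa}_0(j)}(\sigma_{jk}^2/g_k^2)\,E[Y_k^2H_2]=0 .$$
The weights are positive, and (T2) bounds each expectation below by a square. All these squares must vanish, so the fitted residual is uncorrelated with every parent. Together with (T3), this forces the fitted mean and variance to be the true ones. That is impossible if a parent lies outside $S$. Positivity of the variance components thus does the work usually assigned to faithfulness.

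**THEOREM 1.** *There are absolute constants $\Lambda_0$ and $C_0$ with the following property. Let model (2) satisfy (C1) and (C2), let $p\ge2$ and $\delta\in(0,1)$, and let $\Lambda$ satisfy (3). Suppose that Algorithm 1 is given*

$$n\ge C_0\,D^2\Lambda^{342}\log\frac{p(q+1)}{\delta} \tag{4}$$

*independent subjects. It can be run in $O(n^2p^3(q+1))$ arithmetic operations, and with probability at least $1-\delta$:*

*(i) the causal layers are recovered exactly, whatever the out-degrees;*

*(ii) for every node $l$ with at most $D$ children, the set of children is recovered exactly, and $|\hat\sigma_{jl}^2/\sigma_{jl}^2-1|\le\Lambda^{-63}$ for each child $j$.*

*In particular, the whole DAG is recovered if all out-degrees are at most $D$. The same conclusions hold if the subjects are drawn from any distribution on the same sample space within total variation distance $\epsilon/600$ of the model.*

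For the layers alone, one takes $D=1$. The next theorem shows that an edge with a very small share cannot be detected from a small sample, and that $\kappa$, $\tau$ and $\log p$ must all appear in (4).

**THEOREM 2.** *(i) Let model (2) satisfy (C1). Deleting an edge $k\to j$, with all other parameters unchanged, changes the distribution of $n$ independent subjects by at most $2\kappa\sqrt{n\tau_{jk}}$ in total variation.*

*(ii) Let $p\ge32$, $\kappa\ge1$ and $\tau\le1/6$. Suppose an estimator finds the causal layers with probability at least $1/2$ in every model (2) with $q=0$ that satisfies (C1) and (C2) and has out-degrees at most one. Then*
$$n\ge\tfrac1{92}\max(\kappa^2,\tau^{-2})\log\lfloor p/2\rfloor .$$

Both theorems are proved in the Supplementary Materials.

## 3 EXAMPLES

For $Z\sim N(0,1)$ and $s>0$, the Cauchy–Schwarz inequality gives

$$E\frac{sZ^2}{1+sZ^2}\ge\frac{(E\,sZ^2)^2}{E[sZ^2(1+sZ^2)]}=\frac{s}{1+3s}. \tag{5}$$

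**Bounded parameters.** Suppose $\sigma_{jk}\ge a$ and $\|\beta_{jk}\|_1\le b$ for all $k\in\mathrm{pa}_0(j)$, and $EM_j^2\le V$ for all $j$. Then (C1) holds with $\kappa=\max(1,b/a)$. Since $P(|M_k|\ge a/2)\ge0.6$ and $P(v_j\le10V)\ge0.9$, (C2) holds with $\tau=a^4/(80V)$. Fixed effects along different paths may cancel exactly.

**A deep graph.** Let $M_1=\gamma_{10}$ and $M_j=\gamma_{j,j-1}M_{j-1}+\gamma_{j0}$, with all $\sigma_{jk}=1$. All correlations between distinct nodes vanish. Moreover $EM_j^2=j$ and $EM_j^4\ge3^j$, so the kurtosis grows exponentially along the chain. Every conditional variance is at least one, so (5) gives (C2) with $\tau=1/4$. Theorem 1 recovers the chain from $O(\log(p/\delta))$ subjects.

**A hub.** Let $M_1=\gamma_{10}$ and $M_j=(1+\gamma_{j1})M_1+\gamma_{j0}$ for $j\ge2$, with all $\sigma_{jk}=1$. The children have pairwise correlation $1/3$, so the correlation matrix has condition number at least $(p-1)/3$. Here $\kappa=1$ and $\tau=1/4$ are admissible, and the layers are recovered from $O(\log(p/\delta))$ subjects.

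## 4 DISCUSSION

Li et al. [11] argued that heterogeneity between subjects helps to identify causal structure. Theorem 1 shows that, under (C1) and (C2), it also makes the structure learnable in polynomial time. The exponent of $p$ in the running time does not depend on the degrees. The guarantee is uniform over depths and measurement scales, and for fixed $\kappa$, $\tau$ and $D$ the tolerated contamination does not shrink with $p$.

The result has limitations. The exponent 342 comes from crude bounds, and the stated tuning constants are not meant for practical use. A large gap remains between Theorems 1 and 2, and we have not shown that the factor $D^2$ is necessary. Edges with no random effect are excluded, as are correlated random effects, feedback and hidden confounding. Theorem 1 also gives no error bound for the fixed effects. Once the parents are known, these can be fitted node by node using the separable likelihood of [11].

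## SUPPLEMENTARY MATERIALS

### S1 Two Properties of the Model

In Sections S1 to S6, $P$, $E$ and the $L^2$-norm $\|\cdot\|$ refer to a new subject from model (2), with the data held fixed. The letter $C$ denotes absolute constants that do not depend on $\Lambda_0$. We choose $\Lambda_0$ last, large enough for the finitely many numerical inequalities below. From (3), (C1), (C2) and Cauchy–Schwarz,

$$|\mathrm{pa}_0(j)|\le\Lambda,\qquad|\mu_j|\le\Lambda^{3/2}\sqrt{v_j},\qquad e^{-\Lambda}\le\epsilon. \tag{6}$$

Put $Z_j=(M_j-\mu_j)/\sqrt{v_j}$. Let $\mathcal G_j$ be the $\sigma$-field generated by $X$ and all $\gamma_{lk}$ with $l\ne j$.

**LEMMA 1.** *The variable $Z_j$ is standard normal and independent of $\mathcal G_j$. Each $M_l$ is affine in $Z_j$ with $\mathcal G_j$-measurable coefficients. The slope is zero unless $l$ is $j$ or a descendant of $j$.*

*Proof.* Nodes other than $j$ and its descendants are $\mathcal G_j$-measurable. Hence, given $\mathcal G_j$, the variable $M_j-\mu_j=\sum_k\gamma_{jk}M_k$ is $N(0,v_j)$. The claim for descendants follows from (2) by induction along a causal order. ∎

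Write $\nabla_l$ for the derivative with respect to $t=\log|M_l|$, with the sign of $M_l$ and all other variables fixed.

**LEMMA 2.** *Let $U$ be ancestral, and let $l\in U$ have $r$ children in $U$. Let $G$ be a bounded measurable function of $(X,M_U)$ that is Lipschitz in $\log|M_l|$, uniformly in its other arguments. Then*
$$|E\nabla_lG|\le2\Lambda^{3/2}\sqrt{\max(r,1)}\;\|G\|.$$

*Proof.* The conditional density $f$ of $M_U$ given $X$ is the product of the $N(\mu_i,v_i)$ densities over $i\in U$. In the coordinate $t$, the density is $e^tf$. It tends to zero as $t\to\pm\infty$, because the factor for $l$ is Gaussian and the other factors are bounded. Integration by parts, for each sign of $M_l$, gives $E\nabla_lG=-E[G\Psi]$. Here $\Psi=1+\nabla_l\log f$ equals

$$\Big(1-Z_l^2-\frac{\mu_l}{\sqrt{v_l}}Z_l\Big)+\sum_{i\in U:\ l\in\mathrm{pa}(i)}\Big(\frac{(\beta_{il}^TX)M_l}{\sqrt{v_i}}Z_i+\frac{\sigma_{il}^2M_l^2}{v_i}(Z_i^2-1)\Big).$$

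The bracketed terms are martingale differences along a causal order. By (6) and (C1),
$$E\Psi^2\le2+\Lambda^3+r(\kappa^2+2)\le4\Lambda^3\max(r,1).$$
Cauchy–Schwarz completes the proof. ∎

### S2 The Sampling Event

Consider the at most $p^2$ pairs $(j,S)$ in which $S$ is one of the true sets $S^{(t)}$ and $j\notin S$. These pairs are nonrandom. Let $\mathcal E$ be the event that, for each pair, the following empirical quantities are within $\epsilon$ of their values under $P$, whenever the relevant step is reached:

1. the distribution functions of the ratios in steps (a) and (c), uniformly;
2. on batch 2, the fraction of subjects not covered by $T$, for every nonempty $T\subseteq S_0$ with $|T|\le\Lambda^2+1$;
3. in each of steps (d) and (e), the averages of all products of two variables chosen from the response and the regressors;
4. all averages used on batch 6.

The functions involved depend only on earlier batches, and those in items 2 to 4 are bounded by 126 in absolute value. A change of $\epsilon/600$ in total variation moves each expectation by at most $\epsilon/2$.

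Conditionally on earlier batches, Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality [21] bound the probability of a further deviation of $\epsilon/2$ by $2\exp(-n\epsilon^2/C)$ for each quantity. The number of quantities is at most
$$Cp^2\big\{(p+1)^{\Lambda^2+1}+(p+1)^2(q+1)^2\big\}.$$
Since $\Lambda^2\epsilon^{-2}=D^2\Lambda^{342}$, condition (4) gives $\mathcal E$ probability at least $1-\delta$.

In Sections S3 to S6 we work on $\mathcal E$ and fix one such pair $(j,S)$. An empirical $\theta$-quantile $c$ of one of the ratios $V$ then satisfies

$$P(V\le c)\ge\theta-\epsilon,\qquad P(V<c)\le\theta+\epsilon. \tag{7}$$

The ratios lie in $(0,\infty)$ almost surely under $P$, so all quantiles used are positive and finite. Write $Z=Z_j$ and $\mathcal G=\mathcal G_j$. Because $S$ is ancestral and omits $j$, the $\sigma$-field $\mathcal F=\sigma(X,M_S)$ is contained in $\mathcal G$. The functions $W$, $\hat m$, $\tilde u$ and $\hat u$ are $\mathcal F$-measurable.

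### S3 The Rescaled Equation

By (6) and the Gaussian tail bound,

$$P\big(|M_j|>2\Lambda^{3/2}\sqrt{v_j}\big)\le\epsilon. \tag{8}$$

**LEMMA 3.** *A ready node is not rejected in step (b).*

*Proof.* Let $k\in\mathrm{pa}_0(j)\subseteq S_0$. By (7) and the bound on the conditional density of $M_j$,
$$\Lambda^{-4}\le P(|M_j|\le c_k|M_k|)\le P\big(|M_j|\le(c_k/\sigma_{jk})\sqrt{v_j}\big)\le c_k/\sigma_{jk}.$$
Hence $\sqrt{v_j}\le\Lambda^{9/2}\max_{k\in\mathrm{pa}_0(j)}c_k|M_k|$. By (8), the set $\mathrm{pa}_0(j)$ covers a new subject with probability at least $1-\epsilon$. It therefore covers at least a fraction $1-2\epsilon$ of batch 2.

Let $f_t$ be the fraction left uncovered after $t$ additions. Comparing the greedy choice with the best of the at most $\Lambda$ members of $\mathrm{pa}_0(j)$ gives
$$f_{t+1}-2\epsilon\le(1-1/\Lambda)(f_t-2\epsilon).$$
Thus $f_{\Lambda^2}\le2\epsilon+e^{-\Lambda}\le3\epsilon$. ∎

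From now on, assume that $j$ survives step (b), whether or not it is ready. For $k\in\mathrm{pa}_0(j)$, put $b_k=\beta_{jk}/g_k$ and $s_k=\sigma_{jk}^2/g_k^2$. Set both to zero for other $k$. Then

$$Y_j=m+\sqrt u\,Z,\qquad m=\sum_k(b_k^TX)Y_k,\qquad u=\sum_ks_kY_k^2=\frac{v_j}{W^2},$$

and (C1) reads $\|b_k\|_1\le\kappa\sqrt{s_k}$. By Lemma 1, $Y_l=A_l+B_lZ$ with $A_l$ and $B_l$ measurable with respect to $\mathcal G$. Define the following events in $\mathcal G$:

$$\Omega=\{|m|\le1,\ u\le4,\ |Y_k|\le1\text{ for all }k\in\mathrm{pa}_0(j)\},\qquad\Omega_l=\Omega\cap\{|A_l|\le1,\ |B_l|\le2\}.$$

Note that $\Omega_l=\Omega$ for $l\in\mathrm{pa}_0(j)\cup\{j\}$.

**LEMMA 4.** *For every $l$,*

$$P(|Y_l|>1)\le11\epsilon,\qquad P(\Omega_l^c)\le13\Lambda\epsilon. \tag{9}$$

*The true coefficients satisfy*

$$\sum_ks_k\le4\Lambda,\qquad\sum_k\|b_k\|_1\le2\Lambda^2, \tag{10}$$

*and, for each $k\in\mathrm{pa}(j)$,*

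$$s_k\,E\big[Y_k^2\,1\{|Y_k|\le1\}\big]\ge\Lambda^{-17}. \tag{11}$$

*Proof.* Surviving step (b) gives $P(|Y_j|>1)\le4\epsilon$. For $l\ne j$, (7) gives $P(|Y_l|>1)\le11\epsilon$ and $P(|Y_l|\ge1)\ge9\epsilon$.

For constants with $|A|>1$ or $|B|>2$, we have $P(|A+BZ|>1)\ge1/2$. This follows by symmetry in the first case and from the normal density bound in the second. Consequently
$$P(|A_l|>1\text{ or }|B_l|>2)\le2P(|Y_l|>1).$$
Taking $l=j$ gives $P(|m|>1\text{ or }u>4)\le8\epsilon$. A union bound gives $P(\Omega_l^c)\le(8+11\Lambda+22)\epsilon$, which proves (9).

For $k\in\mathrm{pa}_0(j)$, the events $\{|Y_k|\ge1\}$ and $\{u\le4\}$ intersect, since $9\epsilon>8\epsilon$. On their intersection, $s_k\le s_kY_k^2\le u\le4$. Thus $s_k\le4$ and $\|b_k\|_1\le2\Lambda$, which proves (10).

By (7) and a union bound over $T$,
$$P(W>2\Lambda^6|M_j|)\le(\Lambda^2+1)(2\Lambda^{-4}+\epsilon)\le3\Lambda^{-2}.$$
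Together with (8), this shows that $W\le\Lambda^8\sqrt{v_j}$, or equivalently $u\ge\Lambda^{-16}$, except with probability $4\Lambda^{-2}$. Now $s_kY_k^2=u\rho$, where $\rho=\sigma_{jk}^2M_k^2/v_j\in[0,1]$ has mean at least $2/\Lambda$. The left side of (11) is therefore at least
$$\Lambda^{-16}(2\Lambda^{-1}-4\Lambda^{-2}-11\epsilon)\ge\Lambda^{-17}.\qquad∎$$

**LEMMA 5.** *Let $f$ be a polynomial of degree at most four in two variables, whose coefficients are bounded by an absolute constant and may depend on $(X,M_S)$. Then $F=f(\bar Y_j,\bar Y_l)-1_{\Omega_l}f(Y_j,Y_l)$ satisfies*
$$E|F|+EF^2\le C\Lambda^5\epsilon .$$

*Proof.* We have $|F|\le C(1+Z^4)$. Also $F=0$ on $\Omega_l\cap\{|Y_j|\le1,\ |Y_l|\le1\}$, whose complement has probability at most $C\Lambda\epsilon$. The region $Z^2\le2\Lambda$ thus contributes at most $C\Lambda^5\epsilon$. The region $Z^2>2\Lambda$ contributes at most $C\Lambda^4e^{-\Lambda}\le C\Lambda^4\epsilon$. ∎

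Put
$$R=Y_j-\hat m,\qquad e=m-\hat m,\qquad h=e^2+u-\hat u .$$
Then $R=e+\sqrt u\,Z$ and $H_2(R)=h+2e\sqrt u\,Z+u(Z^2-1)$. The first four moments of $Z$ give

$$\begin{aligned}
E[R\mid\mathcal G]&=e,\qquad E[H_2(R)\mid\mathcal G]=h,\qquad E[ZH_3(R)\mid\mathcal G]=3\sqrt u\,h,\\
E[Y_lR\mid\mathcal G]&=A_le+B_l\sqrt u,\\
E[Y_l^2H_2(R)\mid\mathcal G]&=(A_l^2+B_l^2)h+4A_lB_le\sqrt u+2B_l^2u,\\
E[Y_lH_3(R)\mid\mathcal G]&=A_l\{e^3+3e(u-\hat u)\}+3B_l\sqrt u\,h .
\end{aligned} \tag{12}$$

The *ideal version* of an average in (T1) to (T3) is obtained by removing the bars and replacing $\widehat E[\,\cdot\,]$ by $E[1_{\Omega_l}\,\cdot\,]$, with $l=j$ for (T3). By Lemma 5 and the definition of $\mathcal E$, every average is within $C\Lambda^5\epsilon$ of its ideal version. The same holds for the square in (T2), since the average being squared is bounded by 6.

Finally, define
$$m^\circ=\sum_k(b_k^TX)\bar Y_k,\qquad u^\circ=\sum_ks_k\bar Y_k^2 .$$
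These equal $m$ and $u$ on $\Omega$, and are bounded in absolute value by $4\Lambda^2$ and $16\Lambda$. By (9),

$$\|m^\circ-1_\Omega m\|+\|u^\circ-1_\Omega u\|\le C\Lambda^{5/2}\sqrt\epsilon. \tag{13}$$

### S4 Ready Nodes Are Accepted

Put $\zeta=\Lambda^3\sqrt\epsilon=\Lambda^{-82}/\sqrt D$.

**LEMMA 6.** *If $j$ is ready, then $j$ is accepted and $\|\tilde u-u^\circ\|\le\zeta$.*

*Proof.* Here $m$, $u$ and $\Omega$ are $\mathcal F$-measurable. By (10), $m^\circ$ and $u^\circ$ are feasible fits in steps (d) and (e).

Consider either regression, with response $V$, $\ell_1$-radius $K$, fitted function $\hat f$ and feasible function $f^\circ$. On $\mathcal E$, the empirical and true risks differ by at most $(1+K)^2\epsilon$ throughout the feasible set. The regressors are $\mathcal F$-measurable, so with $V^*=E[V\mid\mathcal F]$,
$$\|\hat f-V^*\|^2\le\|f^\circ-V^*\|^2+3(1+K)^2\epsilon .$$
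For any square-integrable $\phi$, the triangle inequality then gives

$$\|\hat f-\phi\|\le\|f^\circ-\phi\|+2\|V^*-\phi\|+(1+K)\sqrt{3\epsilon}. \tag{14}$$

For step (d), take $\phi=1_\Omega m=E[1_\Omega Y_j\mid\mathcal F]$. Lemma 5 bounds $\|V^*-\phi\|$ by $C\Lambda^{5/2}\sqrt\epsilon$. Clipping to $[-1,1]$ cannot increase the distance to $\phi$. So (13) and (14) give
$$\|1_\Omega e\|\le C\Lambda^{5/2}\sqrt\epsilon .$$

For step (e), take $\phi=1_\Omega u$. We have $E[1_\Omega R^2\mid\mathcal F]=1_\Omega(u+e^2)$, and $|e|\le2$ on $\Omega$. Lemma 5 and the preceding bound again give $\|V^*-\phi\|\le C\Lambda^{5/2}\sqrt\epsilon$. Hence $\|\tilde u-1_\Omega u\|\le C\Lambda^{5/2}\sqrt\epsilon$. The same holds for $\hat u$, because $1_\Omega u\le4$. Using (13) once more,

$$\|1_\Omega e\|\le\zeta,\qquad\|1_\Omega(u-\hat u)\|\le\zeta,\qquad\|\tilde u-u^\circ\|\le\zeta .$$

On $\Omega_l$, the quantities $A_l$, $B_l$, $e$, $u$, $\hat m$ and $\hat u$ are bounded by 4 in absolute value. By (12), the ideal versions in (T1) and (T3) are at most $C\zeta$ in absolute value. By (12) and Cauchy–Schwarz,

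$$E[1_{\Omega_l}Y_l^2H_2(R)]\ge2E[1_{\Omega_l}B_l^2u]-C\zeta,\qquad\big(E[1_{\Omega_l}X_aY_lR]\big)^2\le E[1_{\Omega_l}B_l^2u]+C\zeta .$$

Since $C\zeta+C\Lambda^5\epsilon\le\eta$, all the tests are passed. ∎

### S5 No Other Node Is Accepted

**LEMMA 7.** *If $j$ is accepted, then $j$ is ready.*

*Proof.* Write $\langle V\rangle=E[1_\Omega V]$. For $l\in\mathrm{pa}_0(j)\cup\{j\}$, the ideal versions of (T1) to (T3) use this expectation, and they hold with $2\eta$ in place of $\eta$.

*The fitted mean is accurate.* Since $Y_j-m=\sqrt u\,Z$, (12) gives
$$3\langle uh\rangle=\langle Y_jH_3(R)\rangle-\sum_k\langle(b_k^TX)Y_kH_3(R)\rangle .$$
By (T1) and (10), the right side is at most $2\eta(1+2\Lambda^2)$ in absolute value. Thus

$$|\langle uh\rangle|\le2\Lambda^2\eta. \tag{15}$$

For $k\in\mathrm{pa}_0(j)$, put $t_k=\max_a|\langle X_aY_kR\rangle|$. By (12), (T2) and (10),
$$\langle uh\rangle=\sum_ks_k\langle Y_k^2H_2(R)\rangle\ge2\sum_ks_kt_k^2-8\Lambda\eta .$$
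Hence $\sum_ks_kt_k^2\le2\Lambda^2\eta$. By (C1) and Cauchy–Schwarz,
$$|\langle mR\rangle|\le\kappa\sum_k\sqrt{s_k}\,t_k\le\sqrt2\,\Lambda^{5/2}\sqrt\eta .$$
Using (T3), we obtain

$$\langle e^2\rangle=\langle mR\rangle-\langle\hat mR\rangle\le2\Lambda^{5/2}\sqrt\eta=2\Lambda^{-38}. \tag{16}$$

*The fitted variance is accurate.* By (T3), $|\langle\hat uh\rangle|\le2\eta$. Also $|u-\hat u|\le4$ on $\Omega$. So (15) and (16) give
$$\langle(u-\hat u)^2\rangle=\langle uh\rangle-\langle\hat uh\rangle-\langle(u-\hat u)e^2\rangle\le9\Lambda^{-38}.$$
The function $G=u^\circ-\hat u$ equals $u-\hat u$ on $\Omega$, and $|G|\le16\Lambda$ everywhere. By (9),

$$\|G\|^2\le10\Lambda^{-38}. \tag{17}$$

*No parent is missing.* Suppose that $j$ is not ready. Choose a causal order that lists $S$ first, and let $k$ be the last parent of $j$ in this order. Then $k\notin S$. Let $U$ consist of $k$ and its predecessors in the order. This set is ancestral, contains $S\cup\mathrm{pa}(j)$, and contains no child of $k$.

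The function $G$ depends only on $(X,M_U)$. Since $W$ and $\hat u$ do not involve $M_k$, its only term that involves $M_k$ is $s_k\min(Y_k^2,4)$. This term is Lipschitz in $\log|M_k|$, and
$$\nabla_kG=2s_kY_k^2\,1\{|Y_k|<2\}$$
almost everywhere. By (11) and Lemma 2,
$$2\Lambda^{-17}\le E\nabla_kG\le2\Lambda^{3/2}\|G\| .$$
Thus $\|G\|^2\ge\Lambda^{-37}$, which contradicts (17) because $\Lambda>10$. ∎

### S6 Edge Selection and Proof of Theorem 1

**LEMMA 8.** *If $j$ is ready and $l\in S$ has at most $D$ children, then $|\hat s_l-s_l|\,E\bar Y_l^2\le\Lambda^{-80}$.*

*Proof.* Put $d_k=\hat s_k-s_k$ and
$$G=\tilde u-u^\circ=\sum_{k\in S_0}d_k\bar Y_k^2 .$$
Then $\sum_k|d_k|\le8\Lambda$, and $\|G\|\le\zeta$ by Lemma 6.

As a function of $\log|M_l|$, $\log W$ is a maximum of affine functions with slopes 0 or 1. It is therefore Lipschitz, with $\omega=\nabla_l\log W\in[0,1]$ almost everywhere. Each $\bar Y_k^2$ is Lipschitz with $|\nabla_l\bar Y_k^2|\le8$, and almost everywhere on $\{|Y_k|\le1\}$,
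$$\nabla_l\bar Y_k^2=2\bar Y_k^2\,(1\{k=l\}-\omega).$$
It follows that
$$\big|\nabla_lG-2d_l\bar Y_l^2+2\omega G\big|\le16\sum_k|d_k|\,1\{|Y_k|>1\}.$$
Take expectations, and apply (9) and Lemma 2 with $U=S$. This gives
$$2|d_l|\,E\bar Y_l^2\le(2\Lambda^{3/2}\sqrt D+2)\zeta+C\Lambda\epsilon\le2\Lambda^{-80}.\qquad∎$$

*Proof of Theorem 1.* Work on $\mathcal E$. Suppose the current set of the algorithm is $S^{(t)}$, as it is initially. By Lemmas 3, 6 and 7, exactly the ready nodes are accepted, so the next set is $S^{(t+1)}$. Induction proves (i).

Let $l$ have at most $D$ children. No true or selected edge goes from $l$ to its own layer or an earlier one. For $j$ in a later layer, Lemma 8 gives
$$\big|\hat s_l\widehat E\bar Y_l^2-s_lE\bar Y_l^2\big|\le\Lambda^{-80}+4\Lambda\epsilon .$$
The quantity $s_lE\bar Y_l^2$ is zero if $l\notin\mathrm{pa}(j)$, and is at least $\Lambda^{-17}$ otherwise, by (11). The threshold $\Lambda^{-18}$ therefore decides correctly. For a true edge, Lemma 8 and (11) also give
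$$|\hat\sigma_{jl}^2/\sigma_{jl}^2-1|=|\hat s_l/s_l-1|\le\Lambda^{-63}.$$
This proves (ii). The contaminated case was included in Section S2.

It remains to count operations. At most $p^2$ pairs $(j,S)$ are processed. For each pair, the quantiles, covering and tests take $O(np(\log n+\Lambda^2+q))$ operations. For least squares with bounded regressors over an $\ell_1$-ball of radius $K$, or its nonnegative part, the Frank–Wolfe method has error $O(K^2/t)$ after $t$ iterations [22, Theorem 1]. Steps (d) and (e) thus need $O(\Lambda^4/\epsilon)=O(n)$ iterations, each costing $O(np(q+1))$. The total is $O(n^2p^3(q+1))$. ∎

### S7 Proof of Theorem 2

*Part (i).* Put $\rho=\sigma_{jk}^2M_k^2/v_j$. Deleting the edge changes $v_j$ to $(1-\rho)v_j$, and changes $\mu_j$ by at most $\kappa\sqrt{\rho v_j}$. The Hellinger affinity of the two conditional normal distributions is therefore at least
$$\Big(\frac{2\sqrt{1-\rho}}{2-\rho}\Big)^{1/2}\exp(-\kappa^2\rho/4)\ge1-\rho-\kappa^2\rho/4\ge1-2\kappa^2\rho .$$
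All other conditional distributions agree. The affinity is thus at least $1-2\kappa^2\tau_{jk}$ for one subject, and at least $1-2n\kappa^2\tau_{jk}$ for $n$ subjects. Two distributions with affinity $\alpha$ are within $\sqrt{2(1-\alpha)}$ in total variation, which proves the claim.

*Part (ii).* We use Fano's inequality [23] in the following form. If $\mathrm{KL}(P_i\|Q)\le K$ for $i=1,\dots,N$, then any rule for identifying $i$ from $n$ observations has average error probability at least $1-(nK+\log2)/\log N$. For $N\ge16$, success probability $1/2$ under every $P_i$ therefore requires

$$n\ge\frac{\log N}{4K}. \tag{18}$$

Divide the nodes into $N=\lfloor p/2\rfloor$ independent pairs, leaving one isolated standard normal node if $p$ is odd.

For the dependence on $\tau$, let $Q$ make all nodes independent and standard normal. Let $P_i$ add one edge within pair $i$, with no fixed effect and with random-effect variance $2\tau$. By (5), its share is at least $2\tau/(1+6\tau)\ge\tau$. The models $P_i$ have different layers, and
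$$\mathrm{KL}(P_i\|Q)=\tfrac12E\big[2\tau Z^2-\log(1+2\tau Z^2)\big]\le3\tau^2 .$$

For the dependence on $\kappa$, put $a=1/\kappa$. Under $Q$, let each pair have the density $f(x,y)$ defined by
$$y=x+a\sqrt{1+x^2}\;z,\qquad x,z\text{ independent }N(0,1).$$
This is model (2) with fixed effect 1 and with random-effect and error variances $a^2$ in the equation for $y$. It satisfies (C1), and its share is at least $1/4$ by (5). Let $P_i$ exchange the two nodes of pair $i$. These models again have different layers.

Put
$$r=\frac{1+y^2}{1+x^2}=1+\frac{2axz}{\sqrt{1+x^2}}+a^2z^2 .$$
By symmetry,
$$2\,\mathrm{KL}(P_i\|Q)=2E\log\frac{f(x,y)}{f(y,x)}=E(y^2-x^2)+E\log r+E\big[z^2(1/r-1)\big].$$
The first term equals $2a^2$, and the second is at most $E(r-1)=a^2$. For the third, use $1/r-1=(1-r)+(1-r)^2/r$ and $1/r\le1+x^2$. Since $E[z^2(1-r)]\le0$, the third term is at most
$$E\big[z^2(1+x^2)(r-1)^2\big]=12a^2+30a^4\le42a^2 .$$
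Hence $\mathrm{KL}(P_i\|Q)\le23/\kappa^2$. Applying (18) to both families completes the proof. ∎
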